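\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\UE}{\overline{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\WI}{W_0^{\mathrm{Ins}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\begin{document}

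\title[Borch's Rule with the No-Sabotage Condition]{Maxmin Insurance under Joint Risk Aversion:\\ Borch's Rule with the No-Sabotage Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal Insurance, Multiple Priors, No-Sabotage Condition, Stochastic Dominance, Non-Concave Utility, Multivariate Losses.}

\begin{abstract}
We study the optimal contract between a buyer with maxmin expected utility and an expected-utility insurer. Birghila, Boonen and Ghossoub obtained a state-by-state formula for the indemnity when the no-sabotage condition is absent, and an implicit condition on its slope when it is present. We show that the state-by-state formula also holds in the second case, once the beliefs of both parties are lowered in the sense of first-order stochastic dominance. The lowered beliefs maximize an explicit functional in which the indemnity does not appear. The result covers any bounded vector of losses and any convex, weakly compact set of priors. Marginal utilities are continuous and positive, and the parties are jointly risk averse: the Pareto frontier of their utilities is concave at each loss level. One party may therefore be risk seeking. With or without the no-sabotage condition, joint risk aversion is necessary and sufficient for the maxmin problem to reduce to a single prior for all beliefs and reservation utilities. As an application, we give an exact criterion for the optimality of an aggregate deductible at a level to which the insurer assigns no mass.
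\end{abstract}

\maketitle

%======================================================================
\section{Introduction}

A decision maker (DM) pays a premium to an insurer and receives in return an indemnity that depends on her loss. When both parties maximize expected utility, the best contract can be found one state at a time. By the rule of Borch \cite{Borch}, the ratio of their marginal utilities is proportional to the likelihood ratio of their beliefs wherever coverage is partial. Under common beliefs this gives the deductible of Arrow \cite{Arrow} and the coinsurance schedules of Raviv \cite{Raviv}. Under different beliefs, the rule may reward the DM for hiding or inflating a loss. It is then usual to require that the indemnity and the retained loss both increase with the loss \cite{HMS,CD}. This \emph{no-sabotage condition} links the states together, and Borch's rule no longer applies as it stands.

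\subsection*{Ambiguity and the No-Sabotage Condition}
Birghila, Boonen and Ghossoub \cite{BBG} study a DM who has the maxmin expected utility (MEU) preferences of Gilboa and Schmeidler \cite{GS}. Their main result has two parts.\footnote{Statement numbers refer to the October 2020 version of \cite{BBG}.} Without the no-sabotage condition, an optimal indemnity obeys Borch's rule for a worst-case prior $P^*$ and the insurer's belief $Q$ \cite[Theorem 3.2]{BBG}. With the condition, the characterization is implicit \cite[Theorem 3.4]{BBG}. The slope of the indemnity is $0$ or $1$ according to the sign of an integral that involves the indemnity itself, and it is an unspecified function $\kappa$ where that integral vanishes. Both parts assume a single loss and two concave utilities.

Switching conditions of this kind are the standard tool in the subject. They are used by Chi and Zhuang \cite{CZ} for a single prior, by Chi, Peter and Wei \cite{CPW} for smooth ambiguity, and by Fan and Xu \cite{FX} for ambiguity about a background risk. More explicit answers have required more structure. Chi \cite{Chi} determines when a deductible is optimal under heterogeneous beliefs, and Ghossoub, Jiang and Ren \cite{GJR} find piecewise parametric forms under prudence and a smoothness condition on the likelihood ratio. Boonen and Jiang \cite{BJ} and Jiang, Zhang and Zhang \cite{JZZ} solve risk-measure problems for particular sets of priors.

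\subsection*{This Paper's Contribution}
Our starting point is that the no-sabotage condition can be traded for ambiguity. Imposing it gives the same value as allowing every contract, while letting each party also entertain all distributions that are stochastically smaller than its own (Proposition \ref{prop:equiv}). We use this to strengthen the result of \cite{BBG} in three ways.

First, we replace the implicit characterization by a state-by-state one. Theorem \ref{thm:main} shows that every optimal no-sabotage contract obeys Borch's rule for a pair of \emph{lowered beliefs}, which maximize an explicit functional of the primitives. Under a strict curvature condition, and unless full insurance under every prior is feasible, this pair and its multiplier give the greatest optimal contract at every state, with no undetermined function. Singular beliefs are allowed, and the no-sabotage condition holds everywhere, whereas in \cite{BBG} it holds $Q$-almost surely. Like $P^*$ in \cite{BBG}, the lowered beliefs solve an optimization problem. We do not claim a closed form for them in general.

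Second, we find the exact condition on the utilities. Concavity of both is replaced by \emph{joint risk aversion}, which for smooth utilities says that a weighted sum of the two coefficients of absolute risk aversion is nonnegative. This admits a risk-seeking party, as well as economies of scale in claim handling. Whenever the condition fails, there are beliefs and a reservation utility for which no prior of the DM supports an optimal contract, with or without the no-sabotage condition (Theorem \ref{thm:sharp}).

Third, the loss may have any finite number of components, and the indemnity may depend on all of them. The method of \cite{BBG} does not extend to this case, since the partial derivatives of an indemnity cannot be chosen independently of one another. As an application, Proposition \ref{prop:ded} characterizes the optimality of an aggregate deductible at a level that $Q$ does not charge.

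\subsection*{Other Related Literature}
Removing a monotonicity constraint by moving mass is the idea behind ironing and sweeping \cite{Myerson,RC}, and behind the dual of isotonic regression \cite{BB}. Sinnamon \cite{Sinnamon} develops the corresponding relation between running maxima and reordered measures. Here two monotonicity constraints bear on the same contract, and the point is that each can be charged to a different party. Lemma \ref{lem:sandwich}, which permits this, adapts the extension formula of McShane \cite{McShane}. For one prior, concave utilities and a fixed multiplier, our dual problem is closely related to unbalanced optimal transport \cite{LMS,CPSV}.

Joint risk aversion is the familiar second-order condition for Borch's rule. Non-convex indemnification costs are studied under common beliefs in \cite{HMS,CD}, and several losses under common beliefs in \cite{Raviv}. Finally, we need no dominating measure for the priors, because we borrow two devices used by Larsson, Ramdas and Ruf: a minimax argument over continuous functions \cite{LRR2}, and an existence argument by convex combinations and Fatou's lemma \cite{LRR1}.

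Section \ref{sec:setup} sets up the model, and Section \ref{sec:opt} characterizes optimal indemnities. Section \ref{sec:ded} treats deductibles and gives examples. Section \ref{sec:sharp} shows that joint risk aversion is necessary, and Section \ref{sec:concl} concludes. A duality lemma is proved in Appendix \ref{app:dual}.

%======================================================================
\section{Setup and Preliminaries}\label{sec:setup}

The DM faces $d\ge1$ losses $X=(X_1,\dots,X_d)$ with values in $K:=[0,M]^d$. We take $K$ as the state space and write $T(x):=x_1+\dots+x_d$ for the total loss. The set $K$ is ordered coordinatewise, $x\wedge s$ is the coordinatewise minimum, and monotonicity refers to this order. Probability measures on $K$ are Borel and carry the topology of weak convergence. For a set $\cA$ of such measures, let $\UE_{\cA}[f]:=\sup_{P\in\cA}\E_P[f]$.

\subsection{Preferences of the Two Parties}
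The DM has initial wealth $W_0$, utility $u$ and a set of priors $\cC$. The insurer has initial wealth $\WI$, utility $v$ and a belief $Q$. The premium is $\Pi_0>0$ and the loading is $\rho\ge0$. The following is assumed throughout.

\begin{assumption}\label{ass}
The set $\cC$ is nonempty, convex and compact. The functions $u,v:\mathbb R\to\mathbb R$ are continuously differentiable, with $u'>0$ and $v'>0$.
\end{assumption}

The setting of \cite{BBG} satisfies Assumption \ref{ass} with $d=1$, once each prior is replaced by the law of $X$ under it. We measure the DM's disutility of retaining $r$ and the insurer's disutility of paying $y$ by
\[
\ell(r):=u(W_0-\Pi_0)-u(W_0-\Pi_0-r),\qquad
c(y):=v(\WI+\Pi_0)-v(\WI+\Pi_0-(1+\rho)y).
\]
Both functions vanish at $0$ and have continuous positive derivatives. When the total loss is $t$, the two disutilities are linked by
\[
G_t(\beta):=\ell\big(t-c^{-1}(\beta)\big),\qquad 0\le\beta\le c(t).
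\]

\begin{definition}
The parties are (\emph{strictly}) \emph{jointly risk averse} if $G_t$ is (strictly) convex for every $t\in(0,dM]$.
\end{definition}

Since $G_t'(c(y))=-\ell'(t-y)/c'(y)$, joint risk aversion means that $\ell'(t-y)/c'(y)$ is nonincreasing in $y\in[0,t]$. It holds if $u$ and $v$ are concave, and it is strict if one of them is also strictly concave. For twice differentiable utilities, with $A_u:=-u''/u'$ and $A_v:=-v''/v'$, it reads
\[
A_u(W_0-\Pi_0-r)+(1+\rho)A_v(\WI+\Pi_0-(1+\rho)y)\ge0\qquad(r,y\ge0,\ 0<r+y\le dM).
\]
Only $\ell$ and $c$ enter the proofs, so a smooth increasing nonlinear indemnification cost can be absorbed into $c$, provided that $c'$ stays positive.

\subsection{Admissible Indemnities}
An indemnity is a Borel function $Y$ on $K$, and its retention is $R:=T-Y$. The admissible classes without and with the no-sabotage condition are
\[
\cI:=\{Y:\ 0\le Y\le T\},\qquad
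\hI:=\{Y:\ Y(0)=0,\ Y\text{ and }T-Y\text{ are nondecreasing}\}\subset\cI.
\]
Any function $Y$ with the two monotonicity properties satisfies
\begin{equation}\label{eq:lip}
Y(x)-Y(s)\le Y(x)-Y(x\wedge s)\le T(x)-T(x\wedge s)=\sum_{i=1}^d(x_i-s_i)^+.
\end{equation}
By the Arzel\`a--Ascoli theorem, the convex set $\hI$ is therefore compact in the uniform norm.

\subsection{Lowered Beliefs and Borch's Rule}
An \emph{ordered coupling} of two probability measures $(\mu,\nu)$ is a pair of random vectors $Z\le Z'$ with laws $\mu$ and $\nu$. We write $\mu\preceq\nu$ if one exists. This is first-order stochastic dominance \cite{Strassen}. Let
\[
\cC^\downarrow:=\{\mu:\ \mu\preceq P\text{ for some }P\in\cC\},\qquad Q^\downarrow:=\{\mu:\ \mu\preceq Q\}.
\]
The probability measures on the compact set $\{(z,x):z\le x\}$ whose second marginal lies in $\cC$ form a convex compact set. Taking first marginals shows that $\cC^\downarrow$ is convex and compact. The same holds for $Q^\downarrow$.

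For $t\in[0,dM]$ and $h,\lambda\ge0$, let
\begin{equation}\label{eq:Phi}
\Phi(t,h,\lambda):=\min_{0\le y\le t}\{h\,\ell(t-y)+\lambda c(y)\}.
\end{equation}
In the variable $\beta=c(y)$ the minimand is $hG_t(\beta)+\lambda\beta$. Hence, under strict joint risk aversion and for $\lambda>0$, the minimizer is unique and equals
\begin{equation}\label{eq:borch}
\mathsf y(t,h,\lambda):=
\begin{cases}
0,&\text{if }h\ell'(t)\le\lambda c'(0),\\
t,&\text{if }h\ell'(0)\ge\lambda c'(t),\\
\text{the root $y\in(0,t)$ of }h\ell'(t-y)=\lambda c'(y),&\text{otherwise.}
\end{cases}
\end{equation}
This is the formula of \cite[Theorem 3.2]{BBG}.

\begin{definition}
Let $P$ and $\tQ$ be probability measures with Lebesgue decomposition $P=h\tQ+P_s$, and let $\lambda\ge0$. An indemnity $Y\in\cI$ \emph{obeys Borch's rule for} $(P,\tQ,\lambda)$ if $Y(x)$ attains the minimum defining $\Phi(T(x),h(x),\lambda)$ for $\tQ$-a.e.\ $x$, and $Y=T$ holds $P_s$-a.e. The \emph{dual functional} is
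\[
J(P,\tQ,\lambda):=\E_{\tQ}[\Phi(T,h,\lambda)]-\lambda b,
\]
where $b>0$ is the constant in Problem \eqref{P} below.
\end{definition}

%======================================================================
\section{Optimal Indemnity Functions}\label{sec:opt}

Let $\cF$ be $\cI$ or $\hI$. The DM chooses $Y\in\cF$ to maximize $\inf_{P\in\cC}\E_P[u(W_0-T+Y-\Pi_0)]$, subject to $\E_Q[v(\WI-(1+\rho)Y+\Pi_0)]\ge\bar v$. The reservation utility $\bar v$ is any number below $v(\WI+\Pi_0)$, the leading case in \cite{BBG} being $\bar v=v(\WI)$. With $b:=v(\WI+\Pi_0)-\bar v>0$, the problem becomes
\begin{equation}\label{P}
V(\cF):=\inf\big\{\UE_{\cC}[\ell(T-Y)]:\ Y\in\cF,\ \E_Q[c(Y)]\le b\big\}.\tag{$P$}
\end{equation}
A prior $P\in\cC$ is a \emph{worst-case prior} for $Y$ if $\E_P[\ell(R)]=\UE_{\cC}[\ell(R)]$. It \emph{supports} $Y$ if $Y$ solves \eqref{P} with $\cC$ replaced by $\{P\}$. If $V(\cF)=0$, the solutions are simply the feasible contracts that give full insurance almost surely under every prior.

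Both choices of $\cF$ will be handled through one auxiliary problem. For nonempty convex compact sets $\cA$ and $\cB$ of probability measures, let
\begin{equation}\label{eq:aux}
\val(\cA,\cB):=\inf\big\{\UE_{\cA}[\ell(T-Y)]:\ Y\in\cI,\ \UE_{\cB}[c(Y)]\le b\big\}.
\end{equation}
Its Lagrangian is
\begin{align*}
\cL(Y;P,\tQ,\lambda)&:=\E_P[\ell(R)]+\lambda\big(\E_{\tQ}[c(Y)]-b\big)\\
&=\E_{\tQ}[h\ell(R)+\lambda c(Y)]+\int\ell(R)\,dP_s-\lambda b.
\end{align*}
If $Y$ is feasible for \eqref{eq:aux} and $(P,\tQ,\lambda)\in\cA\times\cB\times\mathbb R_+$, then
\begin{equation}\label{eq:weak}
\UE_{\cA}[\ell(R)]\ \ge\ \cL(Y;P,\tQ,\lambda)\ \ge\ J(P,\tQ,\lambda).
\end{equation}
The second inequality holds for every $Y\in\cI$, with equality exactly when $Y$ obeys Borch's rule for $(P,\tQ,\lambda)$. The first is an equality exactly when
\begin{equation}\label{eq:slack}
\E_P[\ell(R)]=\UE_{\cA}[\ell(R)]\quad\text{and}\quad\lambda\big(\E_{\tQ}[c(Y)]-b\big)=0.
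\end{equation}

\begin{lemma}\label{lem:dual}
Under joint risk aversion, $\val(\cA,\cB)=\max\{J(P,\tQ,\lambda):P\in\cA,\ \tQ\in\cB,\ \lambda\ge0\}$, and the infimum in \eqref{eq:aux} can be restricted to continuous $Y$. If $\val(\cA,\cB)>0$, every maximizer has $\lambda>0$.
\end{lemma}

The proof is in Appendix \ref{app:dual}.

\subsection{Without the No-Sabotage Condition}

\begin{theorem}\label{thm:free}
Suppose that the parties are jointly risk averse, and let $\cF=\cI$. Then Problem \eqref{P} has a solution, and
\[
V(\cI)=\max\{J(P,Q,\lambda):\ P\in\cC,\ \lambda\ge0\}.
\]
Let $(P^*,\lambda^*)$ be any maximizer, and write $P^*=h^*Q+P^*_s$.
\begin{enumerate}[label=(\alph*)]
\item Every solution obeys Borch's rule for $(P^*,Q,\lambda^*)$. It has $P^*$ as a worst-case prior and is supported by $P^*$.
\item If joint risk aversion is strict and $V(\cI)>0$, then $\lambda^*>0$, the constraint binds, and the solution is $Q$-a.s.\ unique. For some Borel set $A$ with $Q(A)=1$ and $P^*_s(A)=0$, a solution is
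\[
Y^*=\mathsf y(T,h^*,\lambda^*)\,1_A+T\,1_{K\setminus A}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(Y_n)$ be a feasible minimizing sequence. The functions $c(Y_n)$ are bounded in $L^2(Q)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\beta_n$ of $c(Y_n),c(Y_{n+1}),\dots$ that converge $Q$-a.s. Put $\beta:=\limsup_n\beta_n$ at every state and $Y:=c^{-1}(\beta)\in\cI$. Dominated convergence gives $\E_Q[c(Y)]\le b$. Each $G_t$ is continuous and decreasing, so $\ell(T-Y)=\liminf_nG_T(\beta_n)$ everywhere. By Fatou's lemma and the convexity of $G_t$, every $P\in\cC$ satisfies
\[
\E_P[\ell(T-Y)]\le\liminf_n\E_P[G_T(\beta_n)]\le\lim_n\,\sup_{j\ge n}\UE_{\cC}[\ell(T-Y_j)]=V(\cI).
\]
Thus $Y$ is a solution.

The formula for $V(\cI)$ is Lemma \ref{lem:dual} with $\cA=\cC$ and $\cB=\{Q\}$. For any solution, both inequalities in \eqref{eq:weak} are then equalities, which gives Borch's rule and \eqref{eq:slack}. Moreover, every feasible $Y_1$ has $\E_{P^*}[\ell(T-Y_1)]\ge J(P^*,Q,\lambda^*)=V(\cI)$. This proves (a).

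In (b), $\lambda^*>0$ by Lemma \ref{lem:dual}. Hence every solution $Y$ exhausts the constraint and equals $\mathsf y(T,h^*,\lambda^*)$ on a set $A$ with $Q(A)=1$, which we may shrink so that $P_s^*(A)=0$. Raising $Y$ to $T$ outside $A$ preserves feasibility and cannot increase the objective.
\end{proof}

\subsection{With the No-Sabotage Condition}

Suppose that each party names a nondecreasing ceiling on its own share, and that the two ceilings together cover the loss. The next lemma shows that some no-sabotage contract respects both.

\begin{lemma}\label{lem:sandwich}
For a nonempty set $D\subset K$ and a function $g:D\to\mathbb R_+$, let
\[
R_{g,D}(x):=\sup_{s\in D}\big(T(x\wedge s)-g(s)\big)^+.
\]
\begin{enumerate}[label=(\alph*)]
\item The indemnity $T-R_{g,D}$ belongs to $\hI$ and is at most $g$ on $D$.
\item If $f,g:K\to\mathbb R_+$ are nondecreasing and $f+g\ge T$, then $R_{g,D}\le f$. In particular, some $Y\in\hI$ satisfies $T-Y\le f$ and $Y\le g$.
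\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $s$, the function $r_s(x):=(T(x\wedge s)-g(s))^+$ is nondecreasing and vanishes at $0$. The function
\[
T(x)-r_s(x)=\min\{T(x),\ T(x)-T(x\wedge s)+g(s)\}
\]
is nondecreasing as well, since $T(x)-T(x\wedge s)=\sum_i(x_i-s_i)^+$. These properties pass to $\sup_sr_s$, which is then continuous by \eqref{eq:lip}. For $x\in D$, the choice $s=x$ gives $R_{g,D}(x)\ge T(x)-g(x)$. This proves (a).

Under the hypotheses of (b),
\[
T(x\wedge s)\le f(x\wedge s)+g(x\wedge s)\le f(x)+g(s),
\]
so $r_s\le f$ for every $s$. The last claim follows with $D=K$.
\end{proof}

\begin{proposition}\label{prop:equiv}
Under joint risk aversion, $V(\hI)=\val(\cC^\downarrow,Q^\downarrow)$. Every solution of \eqref{P} with $\cF=\hI$ solves \eqref{eq:aux} with $\cA=\cC^\downarrow$ and $\cB=Q^\downarrow$.
\end{proposition}

\begin{proof}
For $Y\in\hI$, the functions $\ell(R)$ and $c(Y)$ are nondecreasing. Therefore
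\begin{equation}\label{eq:same}
\UE_{\cC^\downarrow}[\ell(R)]=\UE_{\cC}[\ell(R)]\quad\text{and}\quad\UE_{Q^\downarrow}[c(Y)]=\E_Q[c(Y)].
\end{equation}
This gives $V(\hI)\ge\val(\cC^\downarrow,Q^\downarrow)$, and it shows that the second claim follows from the first.

Conversely, let $Y\in\cI$ be continuous, with $\UE_{Q^\downarrow}[c(Y)]\le b$. Consider the running maxima
\[
f(x):=\max_{z\le x}R(z),\qquad g(x):=\max_{z\le x}Y(z).
\]
Let $(w_j)$ be dense in $K$. Let $z_n(x)$ be the first of the points $x\wedge w_1,\dots,x\wedge w_n$ at which $R$ is largest. Then $z_n$ is Borel, $z_n(x)\le x$, and $R\circ z_n$ increases to $f$. For $P\in\cC$, the image of $P$ under $z_n$ lies in $\cC^\downarrow$. Monotone convergence yields $\UE_{\cC}[\ell(f)]\le\UE_{\cC^\downarrow}[\ell(R)]$. The same argument yields $\E_Q[c(g)]\le b$.

Both $f$ and $g$ are nonnegative and nondecreasing, and $f+g\ge T$. Lemma \ref{lem:sandwich} provides $\hat Y\in\hI$ with $T-\hat Y\le f$ and $\hat Y\le g$. This indemnity is feasible for \eqref{P}, so $V(\hI)\le\UE_{\cC^\downarrow}[\ell(R)]$. By Lemma \ref{lem:dual}, the infimum of the right-hand side over all such $Y$ is $\val(\cC^\downarrow,Q^\downarrow)$.
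\end{proof}

The following is our main result. We write $\mathbf 1:=(1,\dots,1)$.

\begin{theorem}\label{thm:main}
Suppose that the parties are jointly risk averse, and let $\cF=\hI$. Then Problem \eqref{P} has a solution, and
\begin{equation}\label{eq:dual}
V(\hI)=\max\big\{J(P,\tQ,\lambda):\ P\in\cC^\downarrow,\ \tQ\preceq Q,\ \lambda\ge0\big\}.
\end{equation}
Let $(P^\circ,Q^\circ,\lambda^*)$ be any maximizer, write $P^\circ=h^\circ Q^\circ+P^\circ_s$, and let $P^*\in\cC$ satisfy $P^\circ\preceq P^*$.
\begin{enumerate}[label=(\alph*)]
\item Every solution obeys Borch's rule for $(P^\circ,Q^\circ,\lambda^*)$. It has $P^*$ as a worst-case prior and is supported by $P^*$.

\item Conversely, a feasible $Y\in\hI$ is a solution if, for some $(P,\tQ,\lambda)\in\cC^\downarrow\times Q^\downarrow\times\mathbb R_+$, it obeys Borch's rule and satisfies $\E_P[\ell(R)]=\UE_{\cC}[\ell(R)]$ and $\lambda(\E_{\tQ}[c(Y)]-b)=0$.

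\item Suppose that $V(\hI)>0$, and let $Y$ be a solution. Then $\lambda^*>0$ and the constraint binds. Every ordered coupling $(Z,Z')$ of $(P^\circ,P^*)$ satisfies $R(Z)=R(Z')$ a.s., and every ordered coupling $(Z,Z')$ of $(Q^\circ,Q)$ satisfies $Y(Z)=Y(Z')$ a.s.

\item Suppose that $V(\hI)>0$ and that joint risk aversion is strict. Let
\begin{equation}\label{eq:g}
g(s):=\lim_{\varepsilon\downarrow0}\big\|\,\mathsf y(T,h^\circ,\lambda^*)\,1_{\{X\le s+\varepsilon\mathbf 1\}}\big\|_{L^\infty(Q^\circ)}.
\end{equation}
Then every solution equals $g$ on $\supp Q$, and the pointwise greatest solution is
\begin{equation}\label{eq:formula}
\hat Y^*(x)=T(x)-\sup_{s\in\supp Q}\big(T(x\wedge s)-g(s)\big)^+,\qquad x\in K.
\end{equation}
In particular, if $Q$ has full support, then $g$ is the only solution.
\end{enumerate}
\end{theorem}

\begin{proof}
The feasible set is a closed subset of the compact set $\hI$ and contains $0$. The objective is continuous in the uniform norm, so a solution exists. Equation \eqref{eq:dual} follows from Proposition \ref{prop:equiv} and Lemma \ref{lem:dual}.

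(a) Let $Y$ be a solution. By Proposition \ref{prop:equiv}, both inequalities in \eqref{eq:weak} are equalities for $Y$ and $(P^\circ,Q^\circ,\lambda^*)$, with $\cA=\cC^\downarrow$. Thus $Y$ obeys Borch's rule and satisfies \eqref{eq:slack}. Since $\ell(R)$ is nondecreasing,
\begin{equation}\label{eq:Pchain}
V(\hI)=\E_{P^\circ}[\ell(R)]\le\E_{P^*}[\ell(R)]\le\UE_{\cC}[\ell(R)]=V(\hI),
\end{equation}
so $P^*$ is a worst-case prior. Monotonicity also gives, for every $Y_1\in\hI$,
\begin{equation}\label{eq:Lchain}
\cL(Y_1;P^*,Q,\lambda^*)\ge\cL(Y_1;P^\circ,Q^\circ,\lambda^*)\ge J(P^\circ,Q^\circ,\lambda^*)=V(\hI).
\end{equation}
If $Y_1$ is feasible, the left-hand side is at most $\E_{P^*}[\ell(T-Y_1)]$. Hence $P^*$ supports $Y$.

(b) By \eqref{eq:same}, the hypotheses make both inequalities in \eqref{eq:weak} equalities. Thus $\UE_{\cC}[\ell(R)]=J(P,\tQ,\lambda)\le V(\hI)$.

(c) Lemma \ref{lem:dual} gives $\lambda^*>0$. By \eqref{eq:slack}, monotonicity and feasibility,
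\[
b=\E_{Q^\circ}[c(Y)]\le\E_Q[c(Y)]\le b.
\]
For an ordered coupling of $(Q^\circ,Q)$, the variables $c(Y(Z))\le c(Y(Z'))$ therefore have the same mean, and so they agree a.s. The claim for $(P^\circ,P^*)$ follows in the same way from \eqref{eq:Pchain}.

(d) Let $Y$ be any solution. By (a) and \eqref{eq:borch}, we may replace $\mathsf y(T,h^\circ,\lambda^*)$ by $Y$ in \eqref{eq:g}. By \eqref{eq:lip}, $Y(z)\le Y(s)+d\varepsilon$ whenever $z\le s+\varepsilon\mathbf 1$. Hence $g\le Y$.

For the reverse inequality, consider the compact set
\[
\{(z,s)\in K^2:\ z\in\supp Q^\circ,\ z\le s,\ Y(z)=Y(s)\}.
\]
By (c), it carries an ordered coupling of $(Q^\circ,Q)$. Its second projection is closed and has $Q$-measure one, so it contains $\supp Q$. Thus, for each $s\in\supp Q$, there is $z\in\supp Q^\circ$ with $z\le s$ and $Y(z)=Y(s)$. Small neighbourhoods of $z$ lie in $\{X\le s+\varepsilon\mathbf 1\}$ and have positive $Q^\circ$-measure. As $Y$ is continuous, $g(s)\ge Y(z)=Y(s)$. So $Y=g$ on $D:=\supp Q$.

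It follows that $\hat Y^*=T-R_{Y,D}$. By Lemma \ref{lem:sandwich}(a), $\hat Y^*\in\hI$ and $\hat Y^*\le Y$ on $D$, so $\hat Y^*$ is feasible. By Lemma \ref{lem:sandwich}(b), applied to the pair $(R,Y)$, we have $\hat Y^*\ge Y$ on $K$. Hence $\hat Y^*$ is a solution, and it dominates the arbitrary solution $Y$.
\end{proof}

Part (c) says where beliefs are altered. The DM's belief is lowered only across states in which she retains the same amount, and the insurer's only across states in which it pays the same amount. Neither change affects the value of the contract to the party concerned.

We next recover the switching condition of \cite{BBG}. It remains sufficient under joint risk aversion, although \eqref{P} need not be a convex program.

\begin{proposition}\label{prop:foc}
Suppose that the parties are jointly risk averse, and let $\cF=\hI$. A feasible $Y$ is a solution if and only if there are a worst-case prior $P^*$ for $Y$ and a number $\lambda\ge0$, with $\lambda(\E_Q[c(Y)]-b)=0$, such that the signed measure $\sigma:=\ell'(R)P^*-\lambda c'(Y)Q$ satisfies
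\begin{equation}\label{eq:foc}
\int(Y_1-Y)\,d\sigma\le0\qquad\text{for all }Y_1\in\hI.
\end{equation}
For $d=1$, \eqref{eq:foc} means that, for Lebesgue-a.e.\ $t$, the slope $Y'(t)$ is $1$ if $\sigma((t,M])>0$ and is $0$ if $\sigma((t,M])<0$.
\end{proposition}

\begin{proof}
Write $\cL(\cdot)$ for $\cL(\cdot\,;P^*,Q,\lambda)$. If $Y$ is a solution, take $P^*$ and $\lambda=\lambda^*$ from Theorem \ref{thm:main}. Then $\cL(Y)\le\E_{P^*}[\ell(R)]=V(\hI)$. By \eqref{eq:Lchain}, equality holds and $Y$ minimizes $\cL$ on $\hI$. The equality is the slackness condition. Differentiating along the segment from $Y$ to $Y_1$ gives \eqref{eq:foc}.

Conversely, suppose that the conditions hold. Let $Y_1\in\hI$ be feasible, with retention $R_1$. For $\theta\in(0,1)$, set
\[
f_\theta:=\ell^{-1}\big((1-\theta)\ell(R)+\theta\ell(R_1)\big),\qquad
g_\theta:=c^{-1}\big((1-\theta)c(Y)+\theta c(Y_1)\big).
\]
These functions are nonnegative and nondecreasing. Convexity of $G_t$ gives $\ell(T-g_\theta)\le\ell(f_\theta)$, that is, $f_\theta+g_\theta\ge T$. Lemma \ref{lem:sandwich} provides $Y^\theta\in\hI$ with $T-f_\theta\le Y^\theta\le g_\theta$. Consequently
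\[
\cL(Y^\theta)\le(1-\theta)\cL(Y)+\theta\cL(Y_1).
\]
Since $\ell^{-1}$ and $c^{-1}$ are Lipschitz on the relevant compact intervals, both bounds on $Y^\theta$ are uniformly within $O(\theta)$ of $Y$. Uniform continuity of $\ell'$ and $c'$ on $[0,dM]$, together with \eqref{eq:foc}, gives
\[
\cL(Y^\theta)=\cL(Y)-\int(Y^\theta-Y)\,d\sigma+o(\theta)\ge\cL(Y)+o(\theta).
\]
Comparing the last two displays as $\theta\downarrow0$, we get $\cL(Y_1)\ge\cL(Y)$. Hence $\UE_{\cC}[\ell(R_1)]\ge\cL(Y_1)\ge\cL(Y)=\UE_{\cC}[\ell(R)]$.

For $d=1$, Fubini's theorem turns the integral in \eqref{eq:foc} into $\int_0^M(Y_1'-Y')(t)\,\sigma((t,M])\,dt$, and $Y_1'$ can be any measurable function with values in $[0,1]$.
\end{proof}

\begin{remark}[The undetermined slope]
Let $V(\hI)>0$ and let $Y$ be a solution. Let $E$ be the set of states $x$ such that no other state comparable with $x$ has the same indemnity or the same retention. The complement of $E$ is $\sigma$-compact, so $E$ is Borel. By Theorem \ref{thm:main}(c), the couplings move no mass into or out of $E$. Hence $P^\circ=P^*$ and $Q^\circ=Q$ on $E$, and there $Y$ obeys Borch's rule for the original triple $(P^*,Q,\lambda^*)$. For $d=1$, $E$ contains every interior point at which $0<Y'<1$. This identifies the contract, $Q$-a.e., where the function $\kappa$ of \cite{BBG} lies strictly between $0$ and $1$.
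\end{remark}

\begin{remark}[The almost-sure version]\label{rem:as}
In \cite[Theorem 3.4]{BBG}, the contract agrees with an element of $\hI$ only $Q$-a.s. That version is a special case of ours. Under the hypotheses of \cite{BBG}, $\cC$ is compact for setwise convergence and has a dominating measure \cite{CMMT}. So there is one set $A$, with $Q(A)=1$, such that $P(\cdot\cap A)$ is the absolutely continuous part of each $P\in\cC$. Full insurance outside $A$ costs the insurer nothing. What remains is Problem \eqref{P} on $\hI$ for the convex compact set $\{P(\cdot\cap A)+P(K\setminus A)\delta_0:P\in\cC\}$, and Proposition \ref{prop:foc} gives the switching condition stated there.
\end{remark}

%======================================================================
\section{The Case of Deductibles and Layers}\label{sec:ded}

In this section $\cF=\hI$ and the parties are jointly risk averse. A set $U\subset K$ is an \emph{upper set} if its indicator is nondecreasing.

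\subsection{Aggregate Deductibles}
The next result addresses the question of \cite{Chi} for several losses, multiple priors and a nonlinear $v$.

\begin{proposition}\label{prop:ded}
Let $\cC\ne\{\delta_0\}$, $k>0$ and $Y_k:=(T-k)^+$. Suppose that $Q(T=k)=0$ and $\E_Q[c(Y_k)]=b$. Then $Y_k$ is a solution if and only if there are a worst-case prior $P^*$ for $Y_k$ and a number $\lambda>0$ such that $\sigma:=\ell'(\min(T,k))P^*-\lambda c'(Y_k)Q$ satisfies
\begin{equation}\label{eq:ded}
\sigma(T>k)=0\quad\text{and}\quad\sigma(U\cap\{T>k\})\ \ge\ 0\ \ge\ \sigma(U\cap\{0<T\le k\})
\end{equation}
for every Borel upper set $U$.
\end{proposition}

\begin{proof}
Assume \eqref{eq:ded}, and let $Y\in\hI$. The difference $Y-Y_k$ equals $Y$ on $\{T\le k\}$ and $k-R$ on $\{T>k\}$. Hence
\[
\int(Y-Y_k)\,d\sigma=\int_0^\infty\big[\sigma(Y>a,\ 0<T\le k)-\sigma(R>a,\ T>k)\big]\,da\le0,
\]
and Proposition \ref{prop:foc} applies.

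Conversely, let $Y_k$ be a solution. Then $V(\hI)>0$, because $\cC\neq\{\delta_0\}$. Take $P^\circ,Q^\circ,P^*$ and $\lambda=\lambda^*>0$ from Theorem \ref{thm:main}, and define $\sigma^\circ$ like $\sigma$, with $(P^\circ,Q^\circ)$ in place of $(P^*,Q)$. Since $Y_k<T$ on $\{T>0\}$, Borch's rule implies that $P^\circ\ll Q^\circ$ on that set. The first-order conditions in \eqref{eq:Phi} then give
\begin{equation}\label{eq:signs}
\sigma^\circ=0\ \text{ on }\{T>k\},\qquad\sigma^\circ\le0\ \text{ on }\{0<T\le k\}.
\end{equation}

We now use Theorem \ref{thm:main}(c), noting that $Z\le Z'$ and $T(Z)=T(Z')$ force $Z=Z'$. In an ordered coupling of $(Q^\circ,Q)$, almost surely either $Z=Z'$ and $T(Z')>k$, or $T(Z)\le T(Z')<k$. Therefore $Q^\circ=Q$ on $\{T\ge k\}$, and
\[
Q^\circ(U\cap\{0<T\le k\})\le Q(U\cap\{0<T\le k\}).
\]
In particular $Q^\circ(T=k)=0$, and so $P^\circ(T=k)=0$. Thus, in an ordered coupling of $(P^\circ,P^*)$, almost surely either $Z=Z'$ and $T(Z)<k$, or $k<T(Z)\le T(Z')$. Therefore $P^\circ=P^*$ on $\{T\le k\}$, and
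\[
P^\circ(U\cap\{T>k\})\le P^*(U\cap\{T>k\}),
\]
with equality for $U=K$. It follows that $\sigma-\sigma^\circ$ equals $\ell'(k)(P^*-P^\circ)$ on $\{T>k\}$ and $-\lambda c'(0)(Q-Q^\circ)$ on $\{T\le k\}$. Together with \eqref{eq:signs}, this gives \eqref{eq:ded}.
\end{proof}

\subsection{Examples}

\begin{example}[A concave cost]\label{ex:one}
Let $d=1$, let $Q$ be nonatomic with $\E_Q[c(X)]>b$, and suppose that every prior has a nondecreasing density with respect to $Q$. Let $\ell$ be convex and $c$ concave, subject to joint risk aversion. Choose $k>0$ with $\E_Q[c(Y_k)]=b$, and let $w$ be the density of a worst-case prior $P^*$ for $Y_k$. As $P^*(X>k)\ge Q(X>k)>0$, some $\lambda>0$ gives $\sigma(X>k)=0$. The $Q$-density of $\sigma$ is
\[
\ell'(\min(x,k))\,w(x)-\lambda c'((x-k)^+),
\]
which is nondecreasing and has integral zero over $(k,M]$. So \eqref{eq:ded} holds, and the deductible is optimal. The case of a linear $c$ is treated in \cite[Example 4.4]{BBG}.
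\end{example}

\begin{example}[Two losses]
The conclusion of Example \ref{ex:one} fails for $d=2$. Let $Q$ be uniform on $[0,1]^2$, and let $\cC=\{P\}$ with the nondecreasing density $dP/dQ=2x_1$. Let $c$ be linear and $b=\E_Q[c((T-1)^+)]$, so that $k=1$. Integrating \eqref{eq:ded} over the upper sets $\{x_2>a\}$ would give
\[
\E_P[X_2\mid T>1]\ge\E_Q[X_2\mid T>1].
\]
The two sides are $5/8$ and $2/3$. Hence the aggregate deductible is not optimal for any concave $u$.
\end{example}

\begin{example}[Singular beliefs]
Here both beliefs are lowered, and both can be written down. Let $d=M=1$, let $Q$ be uniform, let $c(y)=y$, and let $\ell$ be strictly convex. Fix $0<k<\frac12<m<1$, and consider the two-layer contract $Y$ with retention
\[
R(x):=\min(x,k)+\min\big((x-\tfrac12)^+,\,m-\tfrac12\big).
\]
Put $b:=\E_Q[Y]$, $\theta(x):=\ell'(R(x))/\ell'(R(1))\in(0,1]$ and $q:=\int_{1/2}^m(1-\theta(x))\,dx$. Define $\varepsilon\in(0,1)$ by
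\[
\frac{\varepsilon}{1-\varepsilon}=\frac{\frac12-k+q}{\theta(k)}-\Big(\frac12-k\Big),
\]
and let $\cC=\{P\}$ with $P:=(1-\varepsilon)Q+\varepsilon\delta_{1/2}$.

Obtain $Q^\circ$ from $Q$ by reducing the density on $(\frac12,m)$ to $\theta$ and moving the freed mass $q$ down to $\frac12$. Let $P^\circ:=h^\circ Q^\circ$, where $h^\circ:=1-\varepsilon$ on $[0,k]$ and $h^\circ:=(1-\varepsilon)/\theta$ on $(k,1]$. By the choice of $\varepsilon$, $P^\circ$ is obtained from $P$ by spreading part of its atom over $(k,\frac12)$. The first move takes place where $Y$ is constant, and the second where $R$ is constant.

With $\lambda:=(1-\varepsilon)\ell'(R(1))$, we have $h^\circ\ell'(R)=\lambda$ on $(k,1]$, and $h^\circ\ell'(R)\le\lambda$ on $[0,k]$, where $Y=0$. By Theorem \ref{thm:main}(b) and (d), $Y$ is the unique solution. The singular event $\{X=\frac12\}$ is thus not fully insured. Instead, it opens an uninsured layer just above $\frac12$. This differs from the almost-sure version in Remark \ref{rem:as}, whose solution is a deductible together with full insurance at the single point $\frac12$.
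\end{example}

%======================================================================
\section{The Case without Joint Risk Aversion}\label{sec:sharp}

The characterizations in \cite{BBG} rest on the existence of a prior that supports the optimal contract. Theorems \ref{thm:free} and \ref{thm:main} provide one under joint risk aversion. No weaker condition on the utilities does so for all beliefs and reservation utilities.

\begin{theorem}\label{thm:sharp}
Suppose that the parties are not jointly risk averse. Then there are $b>0$ and probability measures $P_1,P_2,Q$, concentrated on three states, with the following property. For $\cC=\operatorname{conv}\{P_1,P_2\}$ and for both $\cF=\cI$ and $\cF=\hI$, Problem \eqref{P} has a solution, but no prior in $\cC$ supports any solution.
\end{theorem}

\begin{proof}
Some $G_t$ is not convex. As it is continuous, there are $\beta_0$ and $\tau>0$ with $[\beta_0-\tau,\beta_0+\tau]\subset(0,c(t))$ and
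\[
\Delta:=G_t(\beta_0+\tau)+G_t(\beta_0-\tau)-2G_t(\beta_0)<0.
\]
Let $e:=\min\{c^{-1}(\beta_0-\tau),\,t-c^{-1}(\beta_0+\tau)\}\in(0,t)$, and choose states $x,x'$ with $T(x)=t$ and $T(x')=e$.

Whenever $|\beta-\beta_0|\le\tau$ and $0\le\gamma\le c(e)$, some $Y\in\hI$ has $c(Y(x))=\beta$ and $c(Y(x'))=\gamma$. Indeed, take the function of $T$ that interpolates linearly the values $0,c^{-1}(\gamma),c^{-1}(\beta)$ at $0,e,t$ and is constant beyond $t$. Its slopes lie in $[0,1]$ by the choice of $e$.

Put $\gamma_0:=c(e)/2$ and $a:=\min\{G_t(\beta_0),G_e(\gamma_0)\}>0$. Let $P_1$ give mass $a/G_t(\beta_0)$ to $x$, and let $P_2$ give mass $a/G_e(\gamma_0)$ to $x'$, the remaining mass of each being at $0$. For $\eta\in(0,\frac12)$ with $2\eta\tau\le\gamma_0$, let
\[
Q:=\eta\,\delta_x+\tfrac12\delta_{x'}+(\tfrac12-\eta)\delta_0,\qquad b:=\eta\beta_0+\tfrac12\gamma_0.
\]
An indemnity whose objective value is at most $a$ has $c(Y(x))\ge\beta_0$ and $c(Y(x'))\ge\gamma_0$, and feasibility forces equality in both. So $V(\cI)=V(\hI)=a$, and the solutions are exactly the admissible indemnities with these two values.

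Suppose that $P\in\cC$ supports a solution. Let $p$ and $p'$ be its masses at $x$ and $x'$, which are not both zero. Then $s=0$ minimizes
\[
F(s):=p\,G_t(\beta_0+s)+p'\,G_e(\gamma_0-2\eta s)
\]
on $[-\tau,\tau]$. Hence $p\,G_t'(\beta_0)=2\eta\,p'\,G_e'(\gamma_0)$. Both derivatives are negative, so $p,p'>0$. It follows that
\[
0\le\frac{F(\tau)+F(-\tau)-2F(0)}{p}
=\Delta+\frac{G_t'(\beta_0)}{G_e'(\gamma_0)}\cdot\frac{G_e(\gamma_0+2\eta\tau)+G_e(\gamma_0-2\eta\tau)-2G_e(\gamma_0)}{2\eta}.
\]
The last term does not depend on $P$. It tends to $0$ with $\eta$, because $G_e$ is differentiable at $\gamma_0$. For small $\eta$ this contradicts $\Delta<0$.
\end{proof}

%======================================================================
\section{Conclusion}\label{sec:concl}

For bounded losses and jointly risk-averse parties, the no-sabotage condition does not change the rule that governs an optimal MEU contract. It changes the beliefs to which the rule is applied, by lowering the DM's belief where her retention is flat and the insurer's belief where the indemnity is flat. This description holds for any number of losses and for singular beliefs, and it contains the known switching condition when there is one loss. Joint risk aversion is exactly the condition on utilities under which a supporting prior exists for all beliefs and reservation utilities.

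%======================================================================
\appendix
\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

We use two classical results.
\begin{enumerate}[label=(\roman*)]
\item \emph{Lagrange multipliers} \cite[Section 8.3, Theorem 1]{Luenberger}. Let $F$ and $H$ be real convex functions on a convex set, with $H<0$ at some point and $\inf\{F:H\le0\}$ finite. Then this infimum equals $\inf(F+\lambda H)$ for some $\lambda\ge0$.
\item \emph{The minimax theorem} \cite[Theorem 2]{Fan}. Let $\Psi(\pi,\beta)$ be real-valued, concave and continuous in $\pi$ on a compact convex subset of a Hausdorff topological vector space, and convex in $\beta$ on a convex set. Then $\inf_\beta\max_\pi\Psi=\max_\pi\inf_\beta\Psi$.
\end{enumerate}

Let $\cI_c$ be the set of continuous elements of $\cI$. We first show that, for every $(P,\tQ,\lambda)$,
\begin{equation}\label{eq:cont}
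\inf_{Y\in\cI_c}\cL(Y;P,\tQ,\lambda)=J(P,\tQ,\lambda).
\end{equation}
By Berge's maximum theorem, the set of minimizers in \eqref{eq:Phi} has a closed graph. The smallest minimizer is therefore lower semicontinuous, hence Borel, in $(t,h)$. Evaluate it at $(T(x),h(x))$, and replace it by $T$ on a $\tQ$-null set that carries $P_s$. The resulting $Y\in\cI$ obeys Borch's rule, so $\cL(Y;P,\tQ,\lambda)=J(P,\tQ,\lambda)$. Approximate $Y$ in $L^1(P+\tQ)$ by continuous functions, and truncate these to $[0,T]$. Since $\ell$ and $c$ are Lipschitz on $[0,dM]$, the Lagrangians converge. With the second inequality in \eqref{eq:weak}, this proves \eqref{eq:cont}.

Let $\val_c\ge\val(\cA,\cB)$ be the value of \eqref{eq:aux} restricted to $\cI_c$. The substitution $\beta=c(Y)$ maps $\cI_c$ onto the convex set $\mathcal G$ of continuous functions with $0\le\beta\le c(T)$. On $\mathcal G$, the objective $\UE_{\cA}[G_T(\beta)]$ is convex by joint risk aversion. The constraint function $\UE_{\cB}[\beta]-b$ is convex, and it is negative at $\beta=0$. By (i), then (ii), and then \eqref{eq:cont}, there is $\lambda\ge0$ such that
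\begin{align*}
\val_c
&=\inf_{\beta\in\mathcal G}\ \max_{(P,\tQ)\in\cA\times\cB}\big\{\E_P[G_T(\beta)]+\lambda(\E_{\tQ}[\beta]-b)\big\}\\
&=\max_{(P,\tQ)\in\cA\times\cB}\ \inf_{Y\in\cI_c}\cL(Y;P,\tQ,\lambda)
=\max_{(P,\tQ)\in\cA\times\cB}J(P,\tQ,\lambda).
\end{align*}
By \eqref{eq:weak}, $J\le\val(\cA,\cB)$ on all of $\cA\times\cB\times\mathbb R_+$. Hence $\val_c=\val(\cA,\cB)=\max J$. Finally, $\Phi(t,h,0)=0$, so $J$ vanishes when $\lambda=0$. This gives the last claim. \qed

%======================================================================
\end{document}
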